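\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Fully Distributed Flocking of Lagrange Networks with Mismatched Adaptation Rates: The Worst-Case Tolerance Is of Order $n^{-3/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the followers in the fully distributed flocking algorithm of Ghapani, Mei, Ren and Song can choose their gain adaptation rates independently. There are $n$ uncertain Lagrange followers, the leader has bounded velocity and acceleration, and the initial configuration is connected and collision free. Let $1+\varepsilon$ be the ratio of the largest rate to the smallest. We treat two regimes. If $\varepsilon\le n^{-3/2}/\sqrt2$, flocking is achieved for all admissible potential functions and all initial gains. If $\varepsilon\ge C_*n^{-3/2}$, where $C_*$ is an absolute constant, flocking can fail for every $n\ge4$ in dimension two or more. For a suitable assignment of the rates, we construct pair-dependent single-well potentials and a rotating initial state from which unit point masses circle a stationary leader at exponentially growing speed. The tolerance, in the worst case over potentials and initial states, is therefore of order $n^{-3/2}$. We then insert a distance-dependent weight, matched to the potentials, into the adaptation law. The modified algorithm achieves flocking for arbitrary positive rates, with no additional measurement and no communication.
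\end{abstract}

\section{Introduction}

In leader-follower flocking, a group of agents must stay connected, avoid collisions and acquire the velocity of a leader that only some of them can sense. The usual design combines potential forces with a velocity coupling \cite{olfati,tanner}. A leader with unknown acceleration can be handled by signum couplings \cite{cao}, whose gains must exceed a bound that depends on the leader and on the whole network.

Adaptive gains remove the need to know this bound. In the edge-based laws of \cite{delellis,li13}, the two ends of an edge hold the same gain. The signum law of \cite{rahili} secures this by a common adaptation rate and symmetric initial gains. Node-based laws such as \cite{li15} allow private gains, but address consensus without potential forces.

Ref.~\cite{source} combines edge-based signum gains with potential forces, for Lagrange systems with unknown parameters. The followers do not communicate. Each keeps its own copy of every edge gain and is allowed its own adaptation rate. The convergence proof, however, symmetrizes a sum in a way that requires the two copies to be equal. Prescribing a common rate does not settle the matter, because a scale-factor error in a relative velocity sensor has exactly the effect of changing that follower's rate. It is thus natural to ask how closely the rates have to agree.

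The closest phenomenon known to us occurs in distance-based formation control. When neighbors disagree on a desired distance, a rigid planar formation of single integrators typically settles into a rotation at constant angular speed \cite{mou}; see \cite{marina} for a remedy. There the mismatch destroys the equilibrium. Here all agents agree on the potentials, and the mismatch affects only a term that was meant to dissipate energy.

In this paper we determine the order of the admissible mismatch and show how to remove the restriction. The results go beyond the above works in three respects.
\begin{itemize}
\item[1)] Equal copies of the gains are not needed. Under the assumptions of Section 2, the algorithm of \cite{source} achieves flocking with arbitrary initial gains if the relative mismatch of the rates is at most $n^{-3/2}/\sqrt2$ (Theorem~\ref{thm:small}).
\item[2)] The exponent $3/2$ is sharp. For $n\ge4$ and dimension at least two, a mismatch larger by a constant factor can make all velocities diverge exponentially (Theorem~\ref{thm:large}). The potentials and the initial state are constructed for this purpose, within the class allowed in \cite{source}. Hence the fully distributed flocking theorem of \cite{source}, read with the adaptation law used in its proof, is false for unrestricted rates.
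\item[3)] A weighted adaptation law restores flocking for all positive rates and all $n$ (Theorem~\ref{thm:repair}). The weight depends only on the potential of the pair concerned.
\end{itemize}

\emph{Notations:} The Euclidean norm is $\|\cdot\|$, the $1$-norm is $\|\cdot\|_1$, and $\sgn$ acts on each component. For $x\in\re^2$, $Q_\phi x$ is the rotation of $x$ by the angle $\phi$, and $x^\perp=Q_{\pi/2}x$. Both operations act blockwise on $\re^{2n}$. The pseudoinverse of a matrix $X$ is $X^+$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Background}

\subsection{Lagrange Dynamics}

Agent $0$ is the leader. The followers obey
\begin{equation}\label{plant}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=u_i,\qquad q_i\in\re^p,\quad i=1,\dots,n,
\end{equation}
with the following standard properties.
\begin{itemize}
\item[(P1)] $M_i$ is symmetric and continuously differentiable, and $cI\le M_i\le CI$. The functions $C_i$ and $g_i$ are continuous, and are bounded uniformly in $q_i$ when $\dot q_i$ is bounded.
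\item[(P2)] $x^T(\dot M_i-2C_i)x=0$ for all $x$.
\item[(P3)] $M_ix+C_iy+g_i=Y_i(q_i,\dot q_i,x,y)\theta_i$ with an unknown constant vector $\theta_i$. The regressor $Y_i$ is continuous, affine in $x$, and bounded uniformly in $q_i$ when its other arguments are bounded.
\end{itemize}

\subsection{Graph Theory and Potential Functions}

Let $r_{ij}=\|q_i-q_j\|$ and let $R$ be the sensing radius. The pair $\{i,j\}$ is an edge of the proximity graph when $r_{ij}<R$. We then put $a_{ij}=1$, and otherwise $a_{ij}=0$.

\begin{assumption}\label{ass}
The leader has bounded velocity, and $\|\ddot q_0\|\le\bar a$ for some unknown $\bar a$. At $t=0$ the positions are distinct and the proximity graph on $\{0,\dots,n\}$ is connected.
\end{assumption}

We write $D\le n$ for the largest graph distance from the leader to a follower at $t=0$.

As in \cite{cao,source}, each pair has a nonnegative, continuously differentiable potential $V_{ij}=V_{ji}$, which is a function of $r_{ij}$. It has a unique minimum, located in $(0,R)$, and tends to infinity as $r_{ij}\to0$. For an initial edge it is defined on $(0,R)$ and also tends to infinity as $r_{ij}\to R$. For any other pair it is constant on $[R,\infty)$. We call such potentials \emph{admissible}, and we call the distances at which they blow up their \emph{walls}. An admissible potential is \emph{single-well} if its derivative is locally Lipschitz and has exactly one zero in $(0,R)$.

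\section{Main Results}

Put $w_i=\dot q_i-\dot q_0$, so that $w_0=0$. \emph{Flocking} means that the solution exists for all $t\ge0$, no collision occurs, no initial edge is lost, and $w_i\to0$ for all $i$. With $s_i=\dot q_i-v_i$, the fully distributed algorithm of \cite[Section 3.3]{source} reads
\begin{align}
f_i&=-\sum_{j\ne i}\frac{\partial V_{ij}}{\partial q_i}-\sum_{j\ne i}a_{ij}\alpha_{ij}\sgn(\dot q_i-\dot q_j),\qquad \dot v_i=f_i,\label{f}\\
u_i&=f_i-\beta_i\sgn(s_i)+Y_i(q_i,\dot q_i,\dot v_i,v_i)\hat\theta_i,\label{u}\\
\dot\beta_i&=\eta_i\|s_i\|_1,\qquad \dot{\hat\theta}_i=-\Gamma_iY_i^T(q_i,\dot q_i,\dot v_i,v_i)s_i,\label{beta}\\
\dot\alpha_{ij}&=\gamma_ia_{ij}\|\dot q_i-\dot q_j\|_1.\label{alpha}
\end{align}
The sums include $j=0$. Here $\gamma_i,\eta_i>0$, $\Gamma_i$ is symmetric positive definite, and $\alpha_{ij}(0),\beta_i(0)\ge0$. We call $\gamma_i$ the \emph{rate} of follower $i$, and put
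\[
\underline\gamma=\min_i\gamma_i,\qquad\bar\gamma=\max_i\gamma_i,\qquad\varepsilon=\bar\gamma/\underline\gamma-1 .
\]

\begin{remark}
The law displayed in \cite{source} has $\dot q_0$ in place of $\dot q_j$ in \eqref{alpha}. We take this to be a misprint, since $\dot q_0$ is not available to all followers and the proof given there uses \eqref{alpha}.
\end{remark}

A solution is an absolutely continuous trajectory in the domain of the potentials that satisfies the equations almost everywhere, with $\sgn(0)$ allowed to be any value in $[-1,1]$. The selected values $\sigma_{ij}$ of $\sgn(\dot q_i-\dot q_j)$ satisfy $\sigma_{ji}=-\sigma_{ij}$, and $a_{ij}=a_{ji}\in[0,1]$ when $r_{ij}=R$. The closed loop is affine in the discontinuous terms, so this class contains all Filippov solutions. Solutions exist locally and can be continued as long as they stay in a compact subset of the domain \cite{filippov}.

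For each pair define
\[
\ell_{ij}(t)=\ell_{ji}(t)=\int_0^ta_{ij}\|w_i-w_j\|_1\,d\tau,
\]
and let $\ell$ be the vector of these numbers, indexed by unordered pairs. Under \eqref{alpha} we have $\alpha_{ij}=\alpha_{ij}(0)+\gamma_i\ell_{ij}$. We also use the following part of the Lyapunov function of \cite{source}, in which $\tilde\theta_i=\theta_i-\hat\theta_i$:
\[
S_i=\tfrac12s_i^TM_is_i+\tfrac12\tilde\theta_i^T\Gamma_i^{-1}\tilde\theta_i+\tfrac12\|v_i-\dot q_0\|^2+\tfrac1{2\eta_i}(\beta_i-\bar a)^2 .
\]
The next lemma holds both for \eqref{alpha} and for the law \eqref{newalpha} introduced later.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass}, every maximal solution satisfies
\begin{equation}\label{passive}
\dot S_i\le w_i^Tf_i+\bar a\|w_i\|_1,\qquad\int_0^t\|w_i\|_1\,d\tau\le\sqrt D\,\|\ell(t)\|.
\end{equation}
If $\ell$ and all $S_i$, $V_{ij}$, $\alpha_{ij}$ are bounded on bounded time intervals, the solution is global, with no collision and no loss of an initial edge. If they are bounded uniformly in time, flocking is achieved with bounded gains and inputs.
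\end{lemma}

\begin{proof}
By (P3), $M_i\dot s_i+C_is_i=f_i-\beta_i\sgn(s_i)-Y_i\tilde\theta_i$. Using (P2), \eqref{beta} and $v_i-\dot q_0=w_i-s_i$, we get
\[
\dot S_i=w_i^Tf_i-w_i^T\ddot q_0+s_i^T\ddot q_0-\bar a\|s_i\|_1,
\]
which gives the first inequality. Initial edges are present as long as the solution exists. The second inequality therefore follows from the triangle and Cauchy--Schwarz inequalities along an initial path of at most $D$ edges from $0$ to $i$.

Bounds on a bounded interval confine the state to a compact set away from the walls, so the solution continues. Under uniform bounds, $f_i$, $\dot q_i$, $v_i$, $\beta_i$ and $\hat\theta_i$ are bounded. So are $u_i$ and $\ddot q_i$, by (P1) and (P3). Then $w_i$ is Lipschitz and integrable, and Barbalat's lemma gives $w_i\to0$.
\end{proof}

\subsection{Flocking when the mismatch is small}

\begin{theorem}\label{thm:small}
Let Assumption~\ref{ass} hold, let the potentials be admissible, and apply \eqref{f}--\eqref{alpha} to \eqref{plant}.
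\begin{itemize}
\item[(i)] For any rates, every solution is global, avoids collisions and keeps the initial edges. The velocities grow at most exponentially.
\item[(ii)] Let $m$ be the number of pairs of followers with different rates. If $2\varepsilon\sqrt{mD}<1$, flocking is achieved with bounded gains and inputs. In particular, this holds if $\varepsilon\le n^{-3/2}/\sqrt2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $E=\sum_iS_i+\sum_{\{i,j\}}V_{ij}$ and $b_i=\bar a+\sum_j\alpha_{ij}(0)$. The derivative of the second sum in $E$ is $\sum_i\sum_{j\ne i}w_i^T\partial V_{ij}/\partial q_i$. Hence \eqref{passive} gives
\[
\dot E\le\sum_ib_i\|w_i\|_1-\sum_{\{i,j\}}a_{ij}\ell_{ij}(\gamma_iw_i-\gamma_jw_j)^T\sigma_{ij},
\]
where $\gamma_0w_0$ is read as $0$. The summand of a pair $\{i,0\}$ is $\gamma_i\ell_{i0}\dot\ell_{i0}$. The summand of a pair of followers is
\[
\gamma_j\ell_{ij}\dot\ell_{ij}+(\gamma_i-\gamma_j)a_{ij}\ell_{ij}w_i^T\sigma_{ij}
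\ \ge\ \underline\gamma\,\ell_{ij}\dot\ell_{ij}-|\gamma_i-\gamma_j|\,\ell_{ij}\|w_i\|_1 .
\]
Since $\ell_{ij}$ is nondecreasing, \eqref{passive} yields $\int_0^t\ell_{ij}\|w_i\|_1\,d\tau\le\ell_{ij}(t)\sqrt D\|\ell(t)\|$. Moreover, $\sum|\gamma_i-\gamma_j|\ell_{ij}\le\varepsilon\underline\gamma\sqrt m\|\ell\|$. Integration now gives
\begin{equation}\label{energy}
E(t)+\underline\gamma\Big(\tfrac12-\varepsilon\sqrt{mD}\Big)\|\ell(t)\|^2\le E(0)+\sqrt D\,\|\ell(t)\|\sum_ib_i .
\end{equation}

For any rates, \eqref{energy} implies $\|w_i\|\le C\sqrt E\le C(1+\|\ell\|)$, and thus $\|\dot\ell\|\le C(1+\|\ell\|)$. So $\ell$ and $E$ grow at most exponentially, and Lemma~\ref{lem:basic} proves (i). If $2\varepsilon\sqrt{mD}<1$, then \eqref{energy} bounds $\ell$ and $E$ uniformly, and the same lemma proves (ii). The last assertion follows from $mD<n^3/2$.
\end{proof}

\subsection{Loss of flocking when the mismatch is large}

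In this subsection the leader rests at the origin and the followers are unit point masses. Thus $\ddot q_i=u_i$, with $Y_i=x$ and $\theta_i=1$ in (P3). The controllers start from
\begin{equation}\label{init}
v_i(0)=\dot q_i(0),\qquad\hat\theta_i(0)=\beta_i(0)=\alpha_{ij}(0)=0 .
\end{equation}
We say that the rates \emph{admit a spin-up} if there are single-well potentials, and initial positions and velocities satisfying Assumption~\ref{ass}, with the following property. For all $\eta_i$ and $\Gamma_i$, the solution of \eqref{plant}--\eqref{alpha} is unique, and there are $c,\mu>0$ with
\[
\|\dot q_i(t)\|\ge ce^{\mu t}\qquad\text{for all }t\ge0\text{ and all followers }i .
\]

\begin{theorem}\label{thm:large}
There is an absolute constant $C_*$ with the following property. For all $n\ge4$, $p\ge2$, $R>0$, $\gamma>0$ and $\varepsilon\ge C_*n^{-3/2}$, some assignment of the rates $\gamma$ and $(1+\varepsilon)\gamma$ to the $n$ followers admits a spin-up.
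\end{theorem}

The mechanism is as follows. In a rotating flock, an inner follower is dragged forward by a faster outer neighbor. If the inner follower has the larger gain, this force exceeds its reaction, and the excess acts on a long lever arm. Potential forces exert no torque about the leader and cannot oppose it. Each turn then increases the gains, and with them the torque.

The proof has three parts. We turn a rotating system of strings into a rigid framework, we construct potentials that hold this framework together as it accelerates, and we choose the strings so as to reach the order $n^{-3/2}$. Multiplying the positions by $R$ and replacing $V(r)$ by $R^2V(r/R)$ preserves the equations, so we take $R=1$.

A \emph{net} consists of the following data.
\begin{itemize}
\item Finitely many \emph{sites} $A$, each with a position $Z_A\in\re^2\setminus\{0\}$ and an integer size $n_A\ge2$, and one more site $O$ with $Z_O=0$ and $n_O=1$.
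\item \emph{Strings} between some pairs of sites at distance $1$, with tensions $T_{AB}=T_{BA}>0$. We put $T_{AB}=0$ if there is no string.
\end{itemize}
We require that some string ends at $O$, that the other sites are connected by the strings between them, and that
\begin{equation}\label{net}
\sum_BT_{AB}(Z_A-Z_B)=n_AZ_A,\qquad\sum_BT_{AB}>n_A\qquad(A\ne O).
\end{equation}
The equation balances the centrifugal forces at unit angular speed. It implies the inequality whenever $\|Z_A\|>1$.

We assign $n_A$ followers to each site $A\ne O$ and the leader to $O$. Let $z_i$ be the position of the site of agent $i$, and put
\[
z=(z_1,\dots,z_n),\qquad d_{ij}=\|z_i-z_j\|,\qquad\mathcal E=\{\{i,j\}:d_{ij}\le1\}.
\]
A pair is a \emph{strut} if its agents share a site, and a \emph{tie} if their sites are joined by a string. Struts and ties are called \emph{bars}. For weights $\omega$ on the bars and $y\in\re^{2n}$, define
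\[
(H(\omega)y)_i=\sum_j\omega_{ij}(y_i-y_j),\qquad\mathcal R(y)\omega=H(\omega)y .
\]
Components with index $0$ are always zero. Note that $H(\omega)y$ is orthogonal to $y^\perp$. The matrices $H$ and $\mathcal R^T$ are the stress and rigidity matrices of rigidity theory \cite{connelly,asimow}, with the leader pinned.

\begin{lemma}\label{lem:rigid}
For every net there are $\zeta\in\re^{2n}$, weights $\omega^0$ and an integer $N\ge2$ such that, with $\bar y(\delta)=(1-\delta)z+\delta\zeta$, the following hold.
\begin{itemize}
\item[(a)] The vectors $\zeta_1,\dots,\zeta_n$ are distinct, $\|\zeta_i\|\le1/8$, and $\zeta^Tz^\perp=0$.
\item[(b)] $H(\omega^0)\bar y(\delta)=\bar y(\delta)$, and $\omega^0$ is positive on ties and negative on struts.
\item[(c)] For small $\delta>0$ and $\|y-\bar y(\delta)\|\le2\delta^N$, the range of $\mathcal R(y)$ is the orthogonal complement of $y^\perp$, and $\|\mathcal R(y)^+\|\le C\delta^{2-N}$.
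\end{itemize}
\end{lemma}

\begin{proof}
Choose a direction parallel to no string. Let the $\zeta_i$ be distinct vectors along this direction, of norm at most $1/8$, whose sum over each site is zero. This gives (a).

Put $\omega^0_{ij}=T_{AB}/(n_An_B)$ for a tie between $A$ and $B$, and $\omega^0_{ij}=(n_A-\sum_BT_{AB})/n_A^2$ for a strut in $A$. The signs are as claimed. For a follower $i$ in $A$, \eqref{net} and the zero sums give
\[
(H(\omega^0)z)_i=\sum_B\frac{T_{AB}}{n_A}(Z_A-Z_B)=z_i,\qquad
(H(\omega^0)\zeta)_i=\sum_B\frac{T_{AB}}{n_A}\zeta_i+\frac{n_A-\sum_BT_{AB}}{n_A}\zeta_i=\zeta_i .
\]
This proves (b).

For (c), let $0<\delta<1$ and $\mathcal R(\bar y)^T\xi=0$. This says that $(\bar y_i-\bar y_j)^T(\xi_i-\xi_j)=0$ on every bar. The agents at the two ends of a string form a complete graph of bars, and their positions are not collinear. A complete planar framework on noncollinear points is infinitesimally rigid, so $\xi$ agrees on these agents with a rigid-body velocity field. Two strings that meet at a site $A\ne O$ share at least two distinct points, and hence carry the same field. By connectedness there is a single field, and it vanishes at the origin. Thus $\xi$ is a multiple of $\bar y^\perp$, and $\mathcal R(\bar y(\delta))$ has rank $2n-1$.

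Some minor of order $2n-1$ is therefore a nonzero polynomial in $\delta$. The entries are bounded, so the $(2n-1)$th largest singular value is at least $c\delta^k$ for small $\delta$ and some integer $k\ge0$. Take $N=k+2$. Replacing $\bar y$ by $y$ changes the singular values by $O(\delta^{k+2})$, and the range is always orthogonal to $y^\perp$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:spin}
Given a net and rates, suppose that for every $\{i,j\}\in\mathcal E$ there is a real number $c_{ij}$ with
\begin{equation}\label{cij}
\gamma_iz_i-\gamma_jz_j=-c_{ij}(z_i-z_j),
\end{equation}
where $\gamma_0z_0=0$. Put $\tau_{ij}=c_{ij}d_{ij}^2$. The rates admit a spin-up in every dimension $p\ge2$ if
\begin{itemize}
\item[(a)] all sites lie on one line through the origin and $\sum_{\mathcal E}\tau_{ij}>0$, or
\item[(b)] $\sum_{\tau_{ij}>0}\tau_{ij}>2\sum_{\tau_{ij}<0}|\tau_{ij}|$.
\end{itemize}
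\end{lemma}

\begin{proof}
For unit masses, $\dot s_i=\hat\theta_if_i-\beta_i\sgn(s_i)$ and $\dot{\hat\theta}_i=-\Gamma_if_i^Ts_i$. Hence $\|s_i\|^2+\hat\theta_i^2/\Gamma_i$ is nonincreasing, and \eqref{init} forces $s_i\equiv0$ and $\hat\theta_i\equiv\beta_i\equiv0$. The closed loop is thus equivalent to
\begin{equation}\label{reduced}
\ddot q_i=-\sum_{j\ne i}\frac{\partial V_{ij}}{\partial q_i}+F_i,\qquad F_i=-\gamma_i\sum_{j\ne i}a_{ij}\ell_{ij}\sigma_{ij}.
\end{equation}
We work in the plane until Step 5. We first replace the potential forces by a torque-free feedback and fix the edge set in $F$ to be $\mathcal E$. We then find potentials that generate the same forces along the resulting trajectory.

\emph{Step 1: an auxiliary motion.} Let $\delta(t)=\delta_0e^{-\kappa t}$, where $0<\kappa\le1/(2N)$ and $\delta_0$ is small, and write $\bar y=\bar y(\delta(t))$. In Steps 1 and 2, the constants and the required smallness of $\delta_0$ do not depend on $\kappa$. The constants do not depend on $\delta_0$ or $t$ in Steps 1--4.

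The hyperplane $\Sigma=\{y:y^Tz^\perp=0\}$ contains $\bar y$. We write $q=Q_\phi y$ with $y\in\Sigma$ and $\|y-z\|<\|z\|/2$, and put $\Omega=\dot\phi$. The equation $\ddot q=Q_\phi U+F$ becomes
\begin{equation}\label{rot}
\ddot y+\dot\Omega y^\perp+2\Omega\dot y^\perp-\Omega^2y=U+Q_{-\phi}F .
\end{equation}
It determines $\ddot y\in\Sigma$ and $\dot\Omega$, because $y^\perp\notin\Sigma$. Let $\Pi_y$ be the projection onto $\Sigma$ along $y^\perp$, and let $P_y$ be the orthogonal projection with kernel spanned by $y^\perp$. Then $\Pi_yP_y=\Pi_y$ and $\|\Pi_y\|\le3$. Put
\[
x=y-\bar y,\qquad\xi=\dot x+x,\qquad\chi=1+9\bar\gamma\sum_{\mathcal E}\ell_{ij},
\]
so that $\|\Pi_yQ_{-\phi}F\|\le\chi-1$. We choose the feedback
\begin{equation}\label{U}
U=-\Omega^2y+P_y\big(2\Omega\dot y^\perp+\ddot{\bar y}-\dot x-\chi\delta^{-N}\xi\big),
\end{equation}
which is orthogonal to $y^\perp$. Together with the equation for $\ell$, this defines an upper semicontinuous differential inclusion with compact convex values. Take a maximal solution with
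\[
\phi(0)=0,\qquad x(0)=\dot x(0)=0,\qquad\ell(0)=0,\qquad\Omega(0)=\delta_0^{-N}.
\]

Applying $\Pi_y$ to \eqref{rot} gives $\dot\xi=-\chi\delta^{-N}\xi+\Pi_yQ_{-\phi}F$. Whenever $\|\xi\|\ge\delta^N$, it follows that $\frac d{dt}\|\xi\|\le-1\le\frac d{dt}\delta^N$. Using also $\dot x=-x+\xi$ and $N\kappa\le1/2$, we obtain
\begin{equation}\label{track}
\|\xi\|\le\delta^N,\qquad\|x\|\le2\delta^N,\qquad\|\dot x\|\le3\delta^N .
\end{equation}
In particular, $y=z+O(\delta)$ and $\dot y=O(\delta)$.

\emph{Step 2: growth of the angular momentum.} Let $J=\dot q^Tq^\perp$, and consider the initial time interval on which $\Omega>1$. There
\begin{equation}\label{vel}
\dot q=\Omega\,Q_\phi\big(z^\perp+O(\delta_0)\big),\qquad J=\Omega\big(\|z\|^2+O(\delta_0)\big).
\end{equation}
Put $e_{ij}(\phi)=Q_\phi(z_i-z_j)^\perp$ and $h_{ij}(\phi)=\|e_{ij}(\phi)\|_1\in[d_{ij},\sqrt2d_{ij}]$. By \eqref{vel}, $\sigma_{ij}$ is a signum of a vector $e_{ij}+O(\delta_0)$. Therefore
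\[
e_{ij}^T\sigma_{ij}=h_{ij}(\phi)+O(\delta_0),\qquad\ell_{ij}=\int_0^\phi h_{ij}+O(\delta_0\phi).
\]
Since $U$ exerts no torque, \eqref{cij} gives
\[
\dot J=-\sum_{\mathcal E}\ell_{ij}\,\sigma_{ij}^T(\gamma_iq_i-\gamma_jq_j)^\perp
=\sum_{\mathcal E}c_{ij}h_{ij}(\phi)\int_0^\phi h_{ij}+O(\delta_0\phi).
\]
In case (a), $h_{ij}=d_{ij}h$ with one function $h\ge1$, so the last sum is at least $\phi\sum\tau_{ij}$. In case (b), we use $d_{ij}^2\phi\le h_{ij}(\phi)\int_0^\phi h_{ij}\le2d_{ij}^2\phi$. In both cases, for small $\delta_0$,
\[
c\phi\le\dot J\le C\phi .
\]
Thus $J$ is nondecreasing, and \eqref{vel} gives $\Omega\ge\Omega(0)/2\ge2$. Hence $\Omega>1$ holds on the whole interval of existence.

Next, $J\dot J\ge c\phi\dot\phi$ gives $\phi\le CJ$. Also $\mu(J+\phi)\le\frac d{dt}(J+\phi)\le C(J+\phi)$ for some $\mu>0$. With \eqref{track}, this shows that the solution is global and that
\begin{equation}\label{growth}
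\Omega\ge c\,\delta_0^{-N}e^{\mu t},\qquad\chi\le C\Omega .
\end{equation}
We now fix $\kappa=\min\{1,\mu\}/(2N)$, so that $\Omega\ge c\delta^{-N}$. From here on, the constants and the smallness of $\delta_0$ may depend on $\kappa$.

\emph{Step 3: the distances.} By \eqref{track},
\begin{align*}
y_i-y_j&=(1-\delta)(z_i-z_j)+\delta(\zeta_i-\zeta_j)+O(\delta^2),\\
\dot y_i-\dot y_j&=\kappa\delta\,\big[(z_i-z_j)-(\zeta_i-\zeta_j)\big]+O(\delta^2).
\end{align*}
Let $\delta_0$ be small. If $d_{ij}=1$, then $\kappa\delta/2\le\dot r_{ij}\le2\kappa\delta$, so $r_{ij}$ increases to $1$ and $1-r_{ij}\ge\delta/2$. If $d_{ij}=0$, then $r_{ij}\ge c\delta$ and $\dot r_{ij}\le-c\delta$, and $r_{ij}$ decreases to $0$. Every other distance stays near $d_{ij}$, away from $0$ and $1$. Hence the positions are distinct and the proximity graph has the edge set $\mathcal E$ at all times. This graph is connected.

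\emph{Step 4: the potentials.} Give the pairs outside $\mathcal E$ any single-well potentials; they exert no force. Give the pairs in $\mathcal E$ that are not bars the potential $1/(r(1-r))$. Write their total force as $Q_\phi G$. Then $G$ is orthogonal to $y^\perp$, and $\|G\|\le C\delta^{-2}$ by Step 3.

The bars must supply the rest of $U$, so we need weights with $G-H(\omega)y=U$. Set
\[
\omega=\Omega^2\omega^0+\mathcal R(y)^+\rho,\qquad\rho=G-U-\Omega^2H(\omega^0)y .
\]
The vector $\rho$ is orthogonal to $y^\perp$, so Lemma~\ref{lem:rigid}(c) shows that $\omega$ solves this equation. By Lemma~\ref{lem:rigid}(b),
\[
\rho=G-(U+\Omega^2y)-\Omega^2(H(\omega^0)-I)x .
\]
Using \eqref{U}, \eqref{track}, \eqref{growth} and $\Omega\ge c\delta^{-N}$, we get
\[
\|\rho\|\le C(\delta^{-2}+\Omega+\Omega^2\delta^N)\le C\Omega^2\delta^N,\qquad\text{hence}\qquad\omega=\Omega^2\big(\omega^0+O(\delta^2)\big).
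\]
For small $\delta_0$, therefore, $\omega_{ij}\ge c\Omega^2$ on ties and $\omega_{ij}\le-c\Omega^2$ on struts. Moreover, $\omega$ is locally Lipschitz in $t$. Indeed, the state is locally Lipschitz, $U$ contains no signum term, and $\mathcal R(y)$ has constant rank.

The length of each bar is a $C^1$ function of $t$ with nonvanishing derivative. We may thus \emph{define}
\[
V_{ij}'\big(r_{ij}(t)\big)=\omega_{ij}(t)\,r_{ij}(t),\qquad t\ge0 .
\]
For a tie this is a positive, locally Lipschitz function on $[r_{ij}(0),1)$. For a strut it is a negative one on $(0,r_{ij}(0)]$. In both cases
\[
\int|V_{ij}'|\,dr=\int_0^\infty|\omega_{ij}|\,r_{ij}\,|\dot r_{ij}|\,dt\ge c\int_0^\infty\Omega^2\delta^2\,dt=\infty .
\]
Extend $V'_{ij}$ to a locally Lipschitz function on $(0,1)$ that is negative on $(0,\frac12)$, positive on $(\frac12,1)$, and not integrable at the other wall either. Its primitive vanishing at $\frac12$ is a single-well potential. With these potentials the auxiliary motion solves \eqref{reduced}. By \eqref{vel} and \eqref{growth}, every speed is at least $ce^{\mu t}$.

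\emph{Step 5: uniqueness.} For $p>2$, append zero coordinates to this motion. Let $(q^*,\ell^*)$ be any solution of \eqref{reduced} with the same initial state. Near a time at which the two solutions agree, both have the edge set $\mathcal E$. Put $\Delta_i=\dot q_i-\dot q_i^*$. Monotonicity of the signum gives
\[
\sum_i\frac{\Delta_i^T(F_i-F_i^*)}{\gamma_i}
=-\sum_{\mathcal E}(\Delta_i-\Delta_j)^T(\ell_{ij}\sigma_{ij}-\ell^*_{ij}\sigma^*_{ij})
\le\sum_{\mathcal E}|\ell_{ij}-\ell^*_{ij}|\,\|\Delta_i-\Delta_j\|_1 .
\]
The potential forces are locally Lipschitz. So $X=\sum_i\|\Delta_i\|^2/\gamma_i+\|q-q^*\|^2+\|\ell-\ell^*\|^2$ satisfies $\dot X\le CX$ locally, and the two solutions coincide by Gronwall's inequality. In particular, the constructed motion is the Filippov solution.
\end{proof}

We need \eqref{cij} in two situations. If $\gamma_j=\gamma_i$ or $j=0$, it holds with
\begin{equation}\label{tau1}
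\tau_{ij}=-\gamma_id_{ij}^2 .
\end{equation}
If $z_i$ and $z_j$ lie on the same ray, $\|z_i\|<\|z_j\|$, $\gamma_i=(1+\varepsilon)\gamma$ and $\gamma_j=\gamma$, it holds with
\begin{equation}\label{tau2}
\tau_{ij}=\gamma\,d_{ij}\big(\varepsilon\|z_i\|-d_{ij}\big).
\end{equation}
To make a mismatch of order $n^{-3/2}$ effective, we place two sites of size comparable to $n$ on one ray, at radii comparable to $n$, and about $n^{-1/2}$ apart. Since all strings have length $1$, this small gap has to be produced indirectly. We hang the two sites from a ring that winds twice around the leader.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
All constants in this proof are absolute. First let $n$ be large. Let $K$ be the largest integer with $26K^2+K+48\le n$, and put $L=K^2$.

\emph{Sizes.} The net has twelve \emph{hubs} and twelve \emph{arms}, indexed by $k$ modulo $12$. Each hub is a site of size $2$. Arm $k$ consists of sites $j=0,\dots,L$ of sizes $n_{kj}$. These sizes are $2$, except at two \emph{tips}:
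\[
n_{0L}=2+L+K,\qquad n_{6L}=2+L .
\]
This accounts for $26K^2+K+48$ followers. The remaining $O(K)$ followers are added to one hub.

\emph{Angles.} Define $\Lambda_k(\psi)=\sum_jn_{kj}(2\cos\psi+j)$. The function $\Lambda_k(\psi)\sin\psi$ is a positive combination of $\sin2\psi$ and $\sin\psi$, so it increases strictly on $[0,\pi/4]$. For $\psi\in[\pi/6,\pi/5]$ there is thus a unique $\psi_k\in(0,\psi]$ with
\begin{equation}\label{balance}
\Lambda_k(\psi_k)\sin\psi_k=\Lambda_1(\psi)\sin\psi .
\end{equation}
It depends continuously on $\psi$, and $\psi_k=\psi$ for $k\ne0,6$. The sum $\sum_k\psi_k$ is at most $2\pi$ at $\psi=\pi/6$ and at least $2\pi$ at $\psi=\pi/5$. Fix $\psi$ so that the sum equals $2\pi$. Put $\varphi_0=0$ and $\varphi_{k+1}=\varphi_k+\psi_k+\psi_{k+1}$. Then $\varphi_6=2\pi$ and $\varphi_{12}=4\pi$.

\emph{Positions and tensions.} Write $e(\varphi)=(\cos\varphi,\sin\varphi)^T$. Place site $j$ of arm $k$ at $(2\cos\psi_k+j)e(\varphi_k)$, and place hub $k$ at
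\[
X_k=e(\varphi_k+\psi_k)=e(\varphi_{k+1}-\psi_{k+1}).
\]
Site $0$ of arm $k$ then lies at $X_{k-1}+X_k$. Join it to hubs $k-1$ and $k$ by strings of tension $t_k=\Lambda_k(\psi_k)/(2\cos\psi_k)$. Join sites $j-1$ and $j$ of the arm by a string of tension $\sum_{l\ge j}n_{kl}(2\cos\psi_k+l)$. These strings have length $1$, and \eqref{net} holds at every arm site.

Join hub $k$ to $O$ by a string of tension $T_k$. At this hub the left side of the equation in \eqref{net} is $T_kX_k-t_kX_{k-1}-t_{k+1}X_{k+1}$. Its component along $X_k^\perp$ is $t_k\sin2\psi_k-t_{k+1}\sin2\psi_{k+1}$, which vanishes by \eqref{balance}. Let $T_k$ be the size of the hub plus the positive number $t_k\cos2\psi_k+t_{k+1}\cos2\psi_{k+1}$. Then both parts of \eqref{net} hold at the hub, and we have a net.

\emph{The gap.} Arms $0$ and $6$ lie on the same ray, and every other arm makes an angle of at least $\pi/6$ with it. Uniformly in their arguments,
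\[
\Lambda_1/L^2=1+O(K^{-2}),\qquad\Lambda_6/L^2=2+O(K^{-2}),\qquad\Lambda_0/L^2=2+K^{-1}+O(K^{-2}).
\]
By \eqref{balance}, $\sin\psi_6=\frac12\sin\psi+O(K^{-2})$ and $\sin\psi_6-\sin\psi_0=(\sin\psi)/(4K)+O(K^{-2})$. The tip of arm $0$ therefore lies beyond the tip of arm $6$ by
\[
d=2(\cos\psi_0-\cos\psi_6)=\frac{2(\sin^2\psi_6-\sin^2\psi_0)}{\cos\psi_0+\cos\psi_6}\in[c/K,\,C/K].
\]

\emph{The torque.} Give the rate $\gamma$ to the followers at the tip of arm $0$, and the rate $(1+\varepsilon)\gamma$ to all others. Every other site within distance $1$ of that tip is on the same ray and closer to the origin. So each pair in $\mathcal E$ is covered by \eqref{tau1} or \eqref{tau2}, and satisfies $\tau_{ij}\ge-(1+\varepsilon)\gamma$.

Let $\varepsilon\ge C_0K^{-3}$, with $C_0$ so large that $\varepsilon L\ge2d$. The pairs between the two tips contribute at least
\[
L^2\gamma d(\varepsilon L-d)\ge\tfrac12\gamma\varepsilon L^3d\ge c\gamma\varepsilon K^5 .
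\]
Pairs within a site contribute nothing. Each site is within distance $1$ of a bounded number of sites. All sites have size $2$, except the two tips and one hub far from them. The remaining pairs in $\mathcal E$ therefore number $O(K^2)$, and the negative terms have total modulus at most $C(1+\varepsilon)\gamma K^2$. For large $K$ and $C_0$, condition (b) of Lemma~\ref{lem:spin} holds for every $\varepsilon\ge C_0K^{-3}$. Since $K\ge c\sqrt n$, the theorem follows for all $n\ge n_0$, where $n_0$ is an absolute constant.

For $4\le n<n_0$, take a site of size $2$ at $(1,0)$ and a site of size $n-2$ at $(2,0)$. Join $O$ to the first with tension $2n-2$, and the first to the second with tension $2n-4$. Give the inner site the larger rate. By \eqref{tau1} and \eqref{tau2},
\begin{equation}\label{two}
\sum_{\mathcal E}\tau_{ij}=2\gamma\big[(n-2)(\varepsilon-1)-(1+\varepsilon)\big],
\end{equation}
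which is positive for $\varepsilon>3$. Lemma~\ref{lem:spin}(a) covers these $n$ once $C_*\ge3n_0^{3/2}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:large} is a worst-case statement. The potentials depend on the pair and are built together with the trajectory, and the initial angular speed is large. We do not claim divergence for a potential prescribed in advance, for an open set of initial states, or for $p=1$. By Theorem~\ref{thm:small}(i), no example can diverge faster than exponentially.
\end{remark}

\subsection{Fully distributed flocking with arbitrary rates}

In the spin-up, the tie forces are of order $\Omega^2$, while the gains are only of order $\Omega$. This suggests letting a gain grow faster when its pair approaches a wall. For each pair choose a convex $C^2$ function $W_{ij}=W_{ji}\ge0$ on the domain of $V_{ij}$ such that
\begin{equation}\label{W}
\frac{1+V_{ij}'(r)^2}{W_{ij}(r)}\to0\qquad\text{as $r$ tends to a wall.}
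\end{equation}
If the pair is not an initial edge, we also require $W_{ij}=0$ on $[R,\infty)$. We replace \eqref{alpha} by
\begin{equation}\label{newalpha}
\dot\alpha_{ij}=\gamma_i\,a_{ij}\big(1+W_{ij}''(r_{ij})\big)\|\dot q_i-\dot q_j\|_1 .
\end{equation}

\begin{remark}
Such a function exists for every admissible potential. For the wall at $0$, take the locally finite sum $\sum_{k\ge1}\lambda_k\max\{2^{-k}R-r,0\}^3$ with sufficiently large $\lambda_k$. Add a mirrored sum if there is a wall at $R$. For $V=1/(r(R-r))$, one can simply use $W=r^{-5}+(R-r)^{-5}$. The choice involves neither $n$ nor the rates.
\end{remark}

\begin{theorem}\label{thm:repair}
Let Assumption~\ref{ass} hold, let the potentials be admissible, and choose $W_{ij}$ as above. Then \eqref{f}--\eqref{beta} and \eqref{newalpha}, applied to \eqref{plant}, achieve flocking with bounded gains and inputs for all rates $\gamma_i>0$ and all nonnegative initial gains.
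\end{theorem}

\begin{proof}
The constants here may depend on all data, but not on $t$. We have $\alpha_{ij}=\alpha_{ij}(0)+\gamma_i\hat\ell_{ij}$, where
\[
\hat\ell_{ij}=\hat\ell_{ji}=\int_0^t\big(1+W_{ij}''(r_{ij})\big)\dot\ell_{ij}\,d\tau .
\]
If $r_{ij}<R$, then $|\dot r_{ij}|\le\dot\ell_{ij}$. Otherwise $W_{ij}'=W_{ij}''=0$. Consequently,
\[
\hat\ell_{ij}\ge\ell_{ij}+|W_{ij}'(r_{ij})|-C,\qquad
\int_0^t|W_{ij}'(r_{ij})|\,\dot\ell_{ij}\,d\tau\ge\max_{\tau\le t}W_{ij}(r_{ij}(\tau))-C .
\]
Put $\overline W(t)=\sum_{\{i,j\}}\max_{\tau\le t}W_{ij}(r_{ij}(\tau))$. The two inequalities give
\begin{equation}\label{diss}
\sum_{\{i,j\}}\int_0^t\hat\ell_{ij}\dot\ell_{ij}\,d\tau\ge\tfrac12\|\ell\|^2+\overline W-C(1+\|\ell\|).
\end{equation}

Consider $S=\sum_iS_i/\gamma_i$. With these weights the adaptive parts of the gains are symmetric, and we treat the potential forces as disturbances. With $b_i=\bar a+\sum_j\alpha_{ij}(0)$, \eqref{passive} gives
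\[
\dot S\le-\sum_{\{i,j\}}\hat\ell_{ij}\dot\ell_{ij}+\sum_i\frac1{\gamma_i}\Big(b_i+\sum_{j\ne i}|V_{ij}'(r_{ij})|\Big)\|w_i\|_1 .
\]
By \eqref{W}, for every $\nu>0$ there is $C_\nu$ with $|V_{ij}'|\le C_\nu+\nu\sqrt{W_{ij}}$ on the whole domain. Choose $\nu$ so that $\nu n\sqrt D\sum_i\gamma_i^{-1}\le1/2$. Integrating, and using \eqref{diss} and the second inequality in \eqref{passive}, we obtain
\[
S+\tfrac12\|\ell\|^2+\overline W\le C(1+\|\ell\|)+\tfrac12\|\ell\|\sqrt{\overline W}\le C(1+\|\ell\|)+\tfrac14\|\ell\|^2+\tfrac14\overline W .
\]
Hence $S$, $\ell$ and $\overline W$ are uniformly bounded. The distances then stay away from the walls, so $V_{ij}$, $W''_{ij}$ and $\alpha_{ij}$ are bounded. Lemma~\ref{lem:basic} completes the proof.
\end{proof}

\section{Examples}

The constant $C_*$ has not been optimized. In place of simulations, we give explicit instances of Lemma~\ref{lem:spin}(a) that can be checked by hand.

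First take $n=4$. By \eqref{two}, two inner and two outer followers admit a spin-up as soon as the inner rate is more than four times the outer rate.

Next take $L\ge3$ sites at $(1,0),\dots,(L,0)$, joined in a chain that starts at $O$. The last two sites have size $M\ge2$ and the others have size $2$. Writing $n_l$ for the size of site $l$, we give the string between sites $j-1$ and $j$ the tension $\sum_{l\ge j}l\,n_l$, so that \eqref{net} holds. The last site has rate $\gamma$ and all others have rate $(1+\varepsilon)\gamma$. By \eqref{tau1} and \eqref{tau2}, there is a spin-up if
\[
M^2\big(\varepsilon(L-1)-1\big)>(1+\varepsilon)(4L+2M-10).
\]
Two instances are listed below.
\begin{center}
\begin{tabular}{cccccc}
$\varepsilon$&$L$&$M$&$n$&left side&right side\\ \hline
$0.05$&$31$&$18$&$94$&$162$&$157.5$\\
$0.01$&$126$&$49$&$346$&$600.25$&$597.92$
\end{tabular}
\end{center}
Thus, even with a common nominal rate, a one percent scale-factor error in the relative velocity sensors can make a flock of $346$ followers diverge. By Theorem~\ref{thm:repair}, the same followers, with the same potentials, initial state and sensors, achieve flocking under \eqref{newalpha}.

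\section{Conclusions}

We have determined how closely the adaptation rates must agree in the fully distributed algorithm of \cite{source}. For $n\ge4$ and $p\ge2$, the mismatch up to which flocking is guaranteed, over all admissible potentials and initial states, lies between $n^{-3/2}/\sqrt2$ and $C_*n^{-3/2}$. Beyond this range the adaptive coupling can drive the flock into an exponentially accelerating rotation. A distance-dependent weight in the adaptation law removes the restriction on the rates. The exact constant, and the tolerance of the unmodified algorithm for a prescribed potential, remain open.

\end{document}
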